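# Quantum Query Complexity and Condition Number of the Matrix Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xiang compute $\log(A)|b\rangle$, for $\|A-I\|<1$, from a block diagonal system of shifted matrices. We show that the size of the solutions of this system measures the condition number $\kappa_{\log}$ of the logarithm at $A^\dagger\oplus A$, and we ask whether this number is the true quantum cost. Let $A$ be any exactly block-encoded matrix with no eigenvalue on $(-\infty,0]$, and let $\kappa_{\rm res}$ be its normalized resolvent bound on that ray. Given $\Lambda\ge\|\log A\|$ and bounds on these two numbers, we block-encode $\log A$ with normalization $8\Lambda$ and error $\epsilon\Lambda$ using $O((\kappa_{\log}+\kappa_{\rm res})\log(1/\epsilon))$ queries. For fixed $\epsilon$, $O(1+\kappa_{\log})$ queries suffice. The first bound is optimal on a ball around $A^\dagger\oplus A$ for every $A$ whose norm is at most half the input normalization, once $\epsilon$ is below a fixed negative power of $2+\Lambda$. As an application, we show that recovering $Y$ from $e^Y$ has a threshold at $\pi$.

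## 1 Introduction

The quantum linear systems problem [2] has query complexity $\Theta(\kappa\log(1/\epsilon))$, where $\kappa$ is the condition number [3, 4]. Thus the number that measures the sensitivity of the answer also measures the work. Other functions of a non-normal matrix are usually written as integrals of resolvents. The resolvents are computed by a linear solver and added by a linear combination of unitaries (LCU) [6, 7].

Zhang and Xiang [1] treated the principal logarithm in this way, assuming $\|A-I\|<1$. They start from the formula [13, Theorem 11.1]
$$\log A=(A-I)\int_0^1[t(A-I)+I]^{-1}dt. \tag{1}$$
They stack the shifted matrices into one block diagonal system $\boldsymbol A\boldsymbol x=\boldsymbol b$, solve it, and extract a weighted sum of the blocks of $\boldsymbol x$ by postselection. The cost of the solver is then multiplied by the cost of the postselection.

Other algorithms for the logarithm cover unitaries near the identity [5, Corollary 71] and, through Taylor polynomials, the class $\|A-I\|<1$ [8]. General matrices are treated in [9, Theorem 34], with a normalization proportional to a maximal condition number rather than to $\|\log A\|$. Amplifying such an encoding again gives a product of two costs.

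We ask whether this product is necessary, or whether the logarithm, like the inverse, costs only its own condition number.

Call $A$ *admissible* if it has no eigenvalue on $(-\infty,0]$. All norms are spectral or Euclidean. With $R=R(s)=(A+sI)^{-1}$, define
$$\gamma(A)=\max_{s\ge0}\|R(s)\|,\qquad \mu(A)=\max\left\{\Big\|\int_0^\infty R^\dagger R\,ds\Big\|,\ \Big\|\int_0^\infty RR^\dagger ds\Big\|\right\}.$$
For an input normalization $\alpha\ge\|A\|$ and a positive number $\Lambda\ge\|\log A\|$, put
$$\kappa_{\log}=\alpha\mu(A)/\Lambda,\qquad \kappa_{\rm res}=\alpha\gamma(A).$$
We will see that $\mu(A)$ is exactly the norm of the Fréchet derivative of the logarithm at $A^\dagger\oplus A$. So $\kappa_{\log}$ is the usual relative condition number at that point when $\alpha=\|A\|$ and $\Lambda=\|\log A\|$. Also $1\le\kappa_{\rm res}\le\Lambda\kappa_{\log}$. Our results are as follows.

1. Given an exact block-encoding and bounds on these parameters, $\log A$ can be block-encoded with normalization $8\Lambda$ and error $\epsilon\Lambda$ using $O((\kappa_{\log}+\kappa_{\rm res})\log(1/\epsilon))$ queries. For fixed $\epsilon$, $O(1+\kappa_{\log})$ queries suffice (Theorem 4).
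2. For every admissible $A$ with $\|A\|\le\alpha/2$, the first bound is optimal on a ball around $A^\dagger\oplus A$, provided $\epsilon\le(2+\Lambda)^{-C}$ for a suitable constant $C$ (Theorem 5). For bounded $\Lambda$ the complexity there is $\Theta(\kappa_{\log}\log(1/\epsilon))$.
3. If the skew-Hermitian part of $\log A$ has norm at most $\pi-\delta$, and $\Lambda\ge1$, then $O(\alpha\|A^{-1}\|\delta^{-1}\log(1/\epsilon))$ queries suffice. If instead $\|\log A\|\le\rho$ for a fixed $\rho>\pi$, exponentially many queries in the dimension can be necessary at small constant error (Theorem 6).

The closest earlier technique is the block preconditioning of Low and Su [10]. Dalzell and Su [11] combined preconditioning with a discrete Fourier transform to implement oblique eigenprojections, with nearly optimal normalization and a cost nearly linear in the inverse gap. They asked whether these ideas extend to other functions. Our bordered system is a preconditioner of this kind, and discarding small singular values also appears in [12]. The lower bounds use the polynomial method [15]. For Hermitian inputs, a lower bound in terms of the derivative is in [5, Theorem 73]. To our knowledge, what is new is the identification of the cost with the conditioning of the logarithm for arbitrary non-normal matrices, with matching bounds and no extra logarithmic factors.

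We now fix the model. A unitary $U$ is an $(\alpha,\varepsilon)$*-block-encoding* of $A$ if
$$\|A-\alpha(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)\|\le\varepsilon.$$
Input encodings have a fixed number $a\ge3$ of ancilla qubits. A *query* is a possibly controlled use of $U$ or $U^\dagger$.

**Definition 1** (Quantum Logarithm Problem). Fix $\alpha,\Lambda>0$, $\beta\ge1$, $0<\epsilon\le1/2$, and a set $\mathcal S$ of admissible matrices of equal size and norm at most $\alpha$. A circuit *solves the problem on* $\mathcal S$ if, whenever it queries an $(\alpha,0)$-block-encoding of some $A\in\mathcal S$, it is a $(\beta\Lambda,\epsilon\Lambda)$-block-encoding of $\log A$.

Our linear solver is the following.

**Theorem 1** ([5], Corollaries 18 and 67, Lemma 19). *Let $0<\delta,\epsilon'\le1/2$. There is an odd real polynomial $p$ of degree $O(\delta^{-1}\log(1/\epsilon'))$ with $|p|\le1$ on $[-1,1]$ and $|p(x)-\delta/(2x)|\le\epsilon'$ on $[\delta,1]$. Given a $(1,0)$-block-encoding, with $a'$ ancillas, of a matrix with singular value decomposition $\sum_i x_iv_iu_i^\dagger$, one obtains a $(1,0)$-block-encoding of $\sum_ip(x_i)v_iu_i^\dagger$ using $O(\deg p)$ queries and $O(a'\deg p)$ other gates.*

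Section 2 identifies the condition number. Section 3 describes the algorithm, and Sections 4 and 5 give its error and cost. Section 6 proves the lower bound, Section 7 treats the threshold at $\pi$, and Section 8 concludes.

## 2 Condition number by integral formula

Let $A$ be admissible, and write $\gamma=\gamma(A)$ and $\mu=\mu(A)$. The substitution $t=1/(1+s)$ turns (1) into
$$\log A=\int_0^\infty\Big(\frac{I}{1+s}-R(s)\Big)ds. \tag{2}$$

**Lemma 1.** *If $\gamma\|E\|<1$, then $A+E$ is admissible and*
$$\log(A+E)-\log A=\sum_{j\ge1}(-1)^{j-1}\int_0^\infty R(ER)^j\,ds. \tag{3}$$
*The $j$-th term has norm at most $\mu\gamma^{j-1}\|E\|^j$. If $\gamma\|E\|\le1/2$, then*
$$\gamma(A+E)\le2\gamma,\qquad\mu(A+E)\le4\mu,\qquad\|\log(A+E)-\log A\|\le2\mu\|E\|.$$

**Proof.** We have
$$(A+E+sI)^{-1}=(I+RE)^{-1}R=R(I+ER)^{-1}.$$
This gives admissibility and the bounds on $\gamma(A+E)$ and $\mu(A+E)$. For unit vectors $x,y$, the Cauchy–Schwarz inequality gives
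$$\int_0^\infty|y^\dagger R(ER)^jx|\,ds\le\gamma^{j-1}\|E\|^j\int_0^\infty\|R^\dagger y\|\,\|Rx\|\,ds\le\mu\gamma^{j-1}\|E\|^j.$$
So we may insert the Neumann series into (2) and integrate term by term. Summing the bounds gives the last inequality. $\square$

**Lemma 2.** *There is a unit vector $x$ such that, for every odd $j\ge1$,*
$$\int_0^\infty x^\dagger(R^\dagger R)^{(j+1)/2}x\,ds\ge\gamma^j/j.$$
*In particular $\gamma\le\mu$, and $1\le\kappa_{\rm res}\le\Lambda\kappa_{\log}$.*

**Proof.** Choose $s_0\ge0$ and a unit vector $x$ with $\|R(s_0)x\|=\gamma$. For $u\ge0$ we have $R(s_0)=(I+uR(s_0))R(s_0+u)$, so
$$\|R(s_0+u)x\|\ge\frac{\gamma}{1+u\gamma}.$$
By Jensen's inequality, $x^\dagger(R^\dagger R)^{(j+1)/2}x\ge\|Rx\|^{j+1}$. Integrating over $u$ gives $\gamma^j/j$. Finally, $\alpha\gamma\ge\|A\|\|A^{-1}\|\ge1$. $\square$

Put
$$B_0=\begin{pmatrix}A^\dagger&0\\0&A\end{pmatrix},\qquad r=\min\Big\{\frac1\gamma,\frac\Lambda\mu\Big\}=\frac{\alpha}{\max\{\kappa_{\rm res},\kappa_{\log}\}}. \tag{4}$$
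Then $\gamma(B_0)=\gamma$, $\mu(B_0)=\mu$ and $\|\log B_0\|=\|\log A\|$. The next theorem uses the standard block triangular form of the Fréchet derivative [13, Chapter 3]. Its last part relates conditioning to the distance to ill-posedness, in the spirit of [14].

**Theorem 2.**

*(i) There are a matrix $E_0$ of norm one and unit vectors $x_0,y_0$ such that, for all real $t$, the matrix $B_0+tE_0$ has the same spectrum as $B_0$, and*
$$y_0^\dagger\log(B_0+tE_0)x_0=t\mu,\qquad\|\log(B_0+tE_0)-\log B_0\|=|t|\mu.$$

*(ii) The Fréchet derivative of the logarithm at $B_0$ has norm $\mu$.*

*(iii) Let $\Delta$ be the infimum of $\|E\|$ over all $E$ for which $B_0+E$ is not admissible or $\|\log(B_0+E)-\log B_0\|\ge\Lambda$. Then $r/2\le\Delta\le r$.*

**Proof.** Suppose that $G=\int_0^\infty R^\dagger R\,ds$ has norm $\mu$, and take $E_0=\begin{pmatrix}0&I\\0&0\end{pmatrix}$. Inverting the block triangular matrix in (2) gives
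$$\log(B_0+tE_0)=\begin{pmatrix}\log A^\dagger&tG\\0&\log A\end{pmatrix}.$$
Take $y_0=(v,0)$ and $x_0=(0,v)$, where $v$ is a top unit eigenvector of $G$. If the other integral has norm $\mu$, use $E_0^\dagger$ in the same way. This proves (i).

Part (ii) follows from (i) and the bound on the term $j=1$ in Lemma 1.

For (iii), Lemma 1 gives $\Delta\ge r/2$, and (i) gives $\Delta\le\Lambda/\mu$. Some $B_0+s_0I$ has smallest singular value $1/\gamma$, so a perturbation of that norm makes it singular. Hence $\Delta\le1/\gamma$. $\square$

**Remark.** If $A^\dagger=VAV^\dagger$ with $V$ unitary, as for real Toeplitz matrices, then the choices $E=V^\dagger$ and $E=V$ show that $\mu$ is the norm of the derivative at $A$ itself. In general $A^\dagger$ cannot be left out. Scalars just above and below $-1$ have bounded derivative, yet Theorem 6(ii) shows that they are expensive.

## 3 Quantum algorithm

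The algorithm is given an $(\alpha,0)$-block-encoding $U_A$, a positive bound $\Lambda\ge\|\log A\|$, an error $0<\epsilon\le1/2$, and a number $K\ge1$ satisfying at least one of
$$\text{(H1)}\quad K\ge\max\{\kappa_{\log},\kappa_{\rm res}\},\qquad\qquad\text{(H2)}\quad K\ge\kappa_{\log}/\epsilon.$$
Put $Q=K\Lambda$. In both cases,
$$1\le\alpha\gamma\le\alpha\mu\le Q,\qquad|\log\alpha|\le2Q. \tag{5}$$
The first chain follows from Lemma 2. For the second inequality, any eigenvalue $\lambda$ of $A$ satisfies $|\log|\lambda||\le\Lambda\le Q$ and $1\le\alpha/|\lambda|\le\alpha\gamma\le Q$.

We apply (1) to $A/\alpha$. Let $X=A/\alpha-I$, so that $\|X\|\le2$, and let $h(t)=(tX+I)^{-1}$. Let $M=2^m$ be the least power of two with $M\ge54KQ^3/\epsilon$, and let $\tau_j=j/M$ for $0\le j<M$. We use equally spaced nodes because they are cheap to implement and their number does not affect the query count. Define
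$$\boldsymbol A=\bigoplus_{j=0}^{M-1}(\tau_jX+I),\qquad W=\frac1{\sqrt M}\begin{pmatrix}I\\\vdots\\I\end{pmatrix},\qquad F=(\log\alpha)I+XW^\dagger\boldsymbol A^{-1}W.$$
Here $\boldsymbol A$ is the stacked matrix of [1], the vector $\boldsymbol A^{-1}Wb$ is the stacked solution divided by $\sqrt M$, and $F$ is a quadrature approximation of $\log A$. Instead of forming the sum by postselection, we make it part of the linear system.

**Step 1.** Block-encode $\boldsymbol A$. Prepare a uniform superposition over $l\in\{0,\dots,M-1\}$ on $m$ ancillas. Apply $U_A$ if $l$ is less than the node index $j$, and undo the preparation. The $j$-th block of the result is $\tau_jA/\alpha+(1-\tau_j)I$, as required.

**Step 2.** Let $k=72K$ and $\zeta=(k\Lambda)^{-1/2}$. Border $\boldsymbol A$ as follows:
$$\boldsymbol Z=\begin{pmatrix}k^{-1}I&0&0\\-\zeta W&\boldsymbol A&0\\-\zeta^2(\log\alpha)I&-\zeta XW^\dagger&k^{-1}I\end{pmatrix}.$$
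Two qubits label the three block rows. In the first and third, the node register is fixed to $|0^m\rangle$, so $W$ is a layer of Hadamard gates. Extend $\boldsymbol Z$ by zero to the unused basis states.

After substituting $X=A/\alpha-I$, and counting the two blocks $k^{-1}I$ as one term, $\boldsymbol Z$ is a combination of six block-encoded contractions. By (5), their coefficients have modulus at most one. LCU therefore gives a $(6,0)$-block-encoding of $\boldsymbol Z$ with two queries and $O(a+m)$ other gates.

**Step 3.** Forward substitution gives
$$\boldsymbol Z^{-1}=\begin{pmatrix}kI&0&0\\\sqrt{k/\Lambda}\;\boldsymbol A^{-1}W&\boldsymbol A^{-1}&0\\(k/\Lambda)F&\sqrt{k/\Lambda}\;XW^\dagger\boldsymbol A^{-1}&kI\end{pmatrix}. \tag{6}$$
Write its singular value decomposition as $\sum_i\sigma_iv_iu_i^\dagger$. Apply Theorem 1 to $\boldsymbol Z^\dagger/6$, with $\delta=1/(24k)$ and $\epsilon'=\epsilon/24$. This block-encodes
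$$\boldsymbol P=\sum_ip\big(1/(6\sigma_i)\big)v_iu_i^\dagger.$$

**Step 4.** Treat the label and node registers as ancillas, and exchange the first and third labels at the output. The result is a $(1,0)$-block-encoding of the lower left block $\boldsymbol P_{31}$.

## 4 Error estimates

We first bound the quadrature error and the size of the stacked solution.

**Lemma 3.** *We have $\|\boldsymbol A^{-1}\|\le3\kappa_{\rm res}$, $\|F-\log A\|\le\epsilon\Lambda/3$, and*
$$\|\boldsymbol A^{-1}W\|^2\le2\alpha\mu,\qquad\|W^\dagger\boldsymbol A^{-1}\|^2\le2\alpha\mu.$$

**Proof.** With $s=\alpha(1-t)/t$ we have $h(t)=(\alpha/t)R(s)$. So $\|h(t)\|\le3\alpha\gamma$ for $t\ge1/3$. For $t\le1/3$ we have $\|h(t)\|\le1/(1-2t)\le3\le3\alpha\gamma$. This proves the first bound. It also gives $\|h\|\le3Q$ and $\|h'\|=\|hXh\|\le18Q^2$.

The rectangle rule for a function $g$ on $[0,1]$ has error at most $\max\|g'\|/(2M)$. Taking $g=Xh$ gives
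$$\|F-\log A\|\le\frac{18Q^2}{M}\le\frac{\epsilon}{3KQ}\le\frac{\epsilon\Lambda}{3}.$$
The same substitution gives $\int_0^1h^\dagger h\,dt=\alpha\int_0^\infty R^\dagger R\,ds$. Taking $g=h^\dagger h$, we obtain
$$\|\boldsymbol A^{-1}W\|^2=\Big\|\frac1M\sum_jh(\tau_j)^\dagger h(\tau_j)\Big\|\le\alpha\mu+\frac{54Q^3}M\le2\alpha\mu.$$
The last bound follows in the same way with $g=hh^\dagger$. $\square$

Let $\Pi$ project onto the first and third blocks, and let $\Pi^\perp=I-\Pi$. Lemma 3 gives $\|F\|\le3\Lambda/2$, and the matrix $\begin{pmatrix}1&0\\3/2&1\end{pmatrix}$ has norm $2$. So (6) and Lemma 3 imply
$$\|\Pi\boldsymbol Z^{-1}\Pi\|\le2k,\qquad\|\Pi\boldsymbol Z^{-1}\Pi^\perp\|,\ \|\Pi^\perp\boldsymbol Z^{-1}\Pi\|\le\xi:=\sqrt{8k\kappa_{\log}}. \tag{7}$$

Under (H2), some $\sigma_i$ may be too large for Step 3 to reproduce. The next lemma shows that their singular vectors have little weight on the border.

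**Lemma 4.** *Let $U$, $V$ and the diagonal matrix $\Sigma$ collect the $u_i$, $v_i$ and $\sigma_i$ with $\sigma_i>4k$. Then $\|\Pi U\Sigma\|\le2\xi$ and $\|\Pi V\Sigma\|\le2\xi$.*

**Proof.** From $V\Sigma=\boldsymbol Z^{-1}U$ and (7),
$$\|\Pi V\Sigma\|\le2k\|\Pi U\|+\xi\le\tfrac12\|\Pi U\Sigma\|+\xi.$$
The identity $U\Sigma=(\boldsymbol Z^{-1})^\dagger V$ gives the same inequality with $U$ and $V$ exchanged. Hence the larger of the two norms is at most $2\xi$. $\square$

**Theorem 3.** *Under (H1) or (H2), $\|8\Lambda\boldsymbol P_{31}-\log A\|\le\epsilon\Lambda$.*

**Proof.** Write $\boldsymbol Z^{-1}-8k\boldsymbol P=\sum_id_iv_iu_i^\dagger$, where $d_i=\sigma_i-8k\,p(1/(6\sigma_i))$. If $\sigma_i\le4k$, then $1/(6\sigma_i)\in[1/(24k),1]$, so $|d_i|\le8k\epsilon'=k\epsilon/3$. These terms together have norm at most $k\epsilon/3$.

Under (H1) there are no other terms. Indeed $\xi\le k/3$, and
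$$\|\boldsymbol Z^{-1}\|\le\max\{2k,3K\}+\xi<4k.$$

Under (H2), the remaining terms form $VDU^\dagger$, where $D$ is diagonal with $|d_i|\le\sigma_i+8k\le3\sigma_i$. By Lemma 4,
$$\|\Pi VDU^\dagger\Pi\|\le\|\Pi V\Sigma\|\,\|\Sigma^{-2}D\|\,\|\Pi U\Sigma\|\le\frac{3\xi^2}{k}=24\kappa_{\log}\le\frac{k\epsilon}3.$$

In both cases the lower left block satisfies $\|(k/\Lambda)F-8k\boldsymbol P_{31}\|\le2k\epsilon/3$. Multiply by $\Lambda/k$ and add the quadrature error from Lemma 3. $\square$

## 5 Total complexity and success probability

**Theorem 4.** *Let $K\ge1$. On the admissible matrices satisfying $\|A\|\le\alpha$, $\|\log A\|\le\Lambda$, and (H1) or (H2), the problem of Definition 1 with $\beta=8$ can be solved using*
$$O(K\log(1/\epsilon))$$
*queries and*
$$O\Big(K\log\frac1\epsilon\,\Big[a+\log\frac{K(2+\Lambda)}{\epsilon}\Big]\Big)$$
*other one- and two-qubit gates.*

**Proof.** Correctness is Theorem 3. The polynomial in Step 3 has degree $O(K\log(1/\epsilon))$. Each use of $\boldsymbol Z$ costs two queries and $O(a+m)$ gates on $O(a+m)$ ancillas, and $m=O(\log(K(2+\Lambda)/\epsilon))$. $\square$

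We now return to the state $|f\rangle=\log(A)|b\rangle/\|\log(A)|b\rangle\|$ of [1]. Let $\mathcal P_b$ prepare $|b\rangle$.

**Corollary 1.** *Assume (H1), and let $0<\eta\le\|\log(A)|b\rangle\|$ be known. A state within $\epsilon$ of $|f\rangle$ can be prepared, with flagged success probability at least $1/2$, using $O(\Lambda/\eta)$ calls to $\mathcal P_b$ and its inverse and $O\big(\frac{K\Lambda}{\eta}\log\frac{\Lambda}{\epsilon\eta}\big)$ queries to $U_A$.*

**Proof.** Use Theorem 4 with error parameter $\epsilon\eta/(2\Lambda)$, and apply the circuit to $|b\rangle$. For nonzero vectors $v,w$ we have $\|v/\|v\|-w/\|w\|\|\le2\|v-w\|/\|v\|$. So the state obtained when all ancillas are zero is within $\epsilon$ of $|f\rangle$. That outcome has amplitude at least $\eta/(16\Lambda)$, and amplitude amplification [17] completes the proof. $\square$

**Remark.** In the setting of [1], put $\kappa'=1/(1-\|A-I\|)$. Then $\|R(s)\|\le1/(s+1/\kappa')$, so $\gamma\le\mu\le\kappa'$. For $d$-sparse $A$ we may take $\alpha=2d$ [5, Lemma 48], $\Lambda=1+\log\kappa'$ and $K=2d\kappa'$. The bound in [1] is quadratic in $\kappa'$ before amplification, although a nearly linear dependence on this class is also available by other methods.

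The main gain lies outside that class. Suppose one inverts the blocks, adds them by LCU with the best weights, and amplifies to normalization $O(\Lambda)$. Apart from logarithmic factors, the standard query count is
$$\max_t\|h(t)\|\cdot\Big(1+\frac1\Lambda\int_0^1\|h(t)\|\,dt\Big).$$
This is always $\Omega(\kappa_{\log}+\kappa_{\rm res})$, and it can be quadratically larger. For example, let $\alpha=1$ and let $A$ be diagonal with eigenvalues $-s+i\delta$, where $\delta\le1/4$ and $s$ runs over a $\delta$-net of $[1/4,1/2]$. With $\Lambda=4$ the count above has order $\delta^{-2}$, whereas $\gamma\le\mu\le\pi/\delta$. A well-conditioned similarity gives non-normal examples with the same gap.

## 6 Lower bound

We use two classical facts [16, Theorems 5.5.7 and 4.3.7].

- **Bernstein's lemma.** If a polynomial of degree at most $T$ is bounded by $\beta$ on $[-1,1]$, then its modulus at any $w\in\mathbb C$ is at most $\beta(|w|+\sqrt{1+|w|^2})^T\le\beta e^{T|w|}$.
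- **The two-constants theorem.** For $1/2\le\varrho'<\varrho$ there is $\omega=\omega(\varrho,\varrho')>0$ with the following property. Let $g$ be analytic on $|z|\le\varrho$, with $|g|\le J$ there and $|g|\le\epsilon$ on $[-1/2,1/2]$, where $\epsilon\le1\le J$. Then
$$|g(z)|\le\epsilon^\omega J\qquad(|z|\le\varrho'). \tag{8}$$

**Lemma 5.** *Suppose a circuit with $T$ queries solves the problem on $\mathcal S$. Let $\|B\|\le\alpha/2$, $\|E\|=1$, $r>0$ and $\ell=\alpha/(2r)$, and let $x,y$ be unit vectors. There is a polynomial $q$ such that*

*(i) $|q|\le\beta$ on $[-\ell,\ell]$, and $|q(z)|\le\beta e^{T|z|/\ell}$ on $\mathbb C$;*

*(ii) $|q(z)-\Lambda^{-1}y^\dagger\log(B+rzE)x|\le\epsilon$ whenever $z\in[-\ell,\ell]$ and $B+rzE\in\mathcal S$.*

**Proof.** Let $V_0,V_1$ be one-ancilla $(1,0)$-block-encodings of $2B/\alpha$ and $E$, and let $H$ be the Hadamard gate. Define
$$U(\theta)=(H\otimes I)\left(|0\rangle\langle0|\otimes I_2\otimes V_0+|1\rangle\langle1|\otimes\begin{pmatrix}\sin\theta&\cos\theta\\\cos\theta&-\sin\theta\end{pmatrix}\otimes V_1\right)(H\otimes I). \tag{9}$$
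This is an $(\alpha,0)$-block-encoding of $B+rzE$ with $z=\ell\sin\theta$.

Run the circuit on $U(\theta)$, and let $P(\theta)$ be $\beta$ times the $(y,x)$ matrix element of its encoded block. Then $P$ is a trigonometric polynomial of degree at most $T$, bounded by $\beta$. The average $(P(\theta)+P(\pi-\theta))/2$ is a polynomial of degree at most $T$ in $\sin\theta$. Write it as $q(\ell\sin\theta)$.

Bernstein's lemma gives (i). The oracles $U(\theta)$ and $U(\pi-\theta)$ encode the same matrix, which gives (ii). $\square$

**Theorem 5.** *For each $\beta\ge1$ there are $c,C>0$, depending only on $\beta$, with the following property. Let $A$ be admissible, with $\|A\|\le\alpha/2$ and $\|\log A\|\le\Lambda$. Put $K=\max\{\kappa_{\log},\kappa_{\rm res}\}$ and*
$$\mathcal S=\{B:\ \|B-A^\dagger\oplus A\|\le\alpha/(2K)\}.$$
*Every circuit that solves the problem on $\mathcal S$ makes at least $cK\log(1/\epsilon)$ queries, in each of the following cases:*

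*(a) $\kappa_{\log}\ge\max\{\kappa_{\rm res},4\beta\}$ and $\epsilon\le2^{-C}$;*

*(b) $\epsilon\le(2+\Lambda)^{-C}$.*

*For $\beta=16$, the problem on $\mathcal S$ can be solved with $O(K\log(1/\epsilon))$ queries.*

The circuit may depend on $A$, so the lower bound holds even when the center of the ball is known.

**Proof.** Take $B_0$ and $r=\alpha/K$ from (4). By Lemma 1, every $B\in\mathcal S$ is admissible and satisfies $\|\log B\|\le2\Lambda$, $\gamma(B)\le2\gamma$ and $\mu(B)\le4\mu$. Also $K\ge\kappa_{\rm res}\ge2$, so $\|B\|\le\alpha$. Theorem 4 with parameters $2\Lambda$, $2K$ and $\epsilon/2$ gives the upper bound.

For the lower bound, let the circuit make $T$ queries. In Lemma 5 we have $\ell=K/2\ge1$. Put $\nu=T/\ell$. We must show that $\nu=\Omega(\log(1/\epsilon))$.

*Case (a).* Here $r=\Lambda/\mu$. Use Lemma 5 with $B_0$ and the $E_0,x_0,y_0$ of Theorem 2. The function $g(z)=q(z)-z$ has modulus at most $\epsilon$ on $[-1/2,1/2]$, and at most $5\beta e^{4\beta\nu}$ on $|z|\le4\beta$. Since $2\beta\le\ell$, we have $|q(2\beta)|\le\beta$, so $|g(2\beta)|\ge\beta$. Now (8) gives
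$$4\beta\nu\ge\omega\log(1/\epsilon)-\log5.$$
This proves the claim when $C$ is large.

*Case (b).* By case (a), we may assume $\kappa_{\log}<\max\{\kappa_{\rm res},4\beta\}$. Since $\kappa_{\rm res}\ge2$, it follows that $K\le2\beta\kappa_{\rm res}$, that is, $r\gamma\ge1/(2\beta)$.

Take $E=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ and the vector $x$ of Lemma 2. Expand $\log(B_0+rzE)$ by (3). The terms with even $j$ are block diagonal. For odd $j$, the upper right block is $(rz)^j\int_0^\infty(R^\dagger R)^{(j+1)/2}ds$. Hence the matrix element between $(x,0)$ and $(0,x)$, divided by $\Lambda$, is
$$\varphi(z)=\sum_{j\text{ odd}}\varphi_jz^j,\qquad\varphi_j=\frac{r^j}\Lambda\int_0^\infty x^\dagger(R^\dagger R)^{(j+1)/2}x\,ds.$$
Lemmas 1 and 2 give
$$\frac{(4\beta)^{-j}}\Lambda\le\frac{(r\gamma)^j}{j\Lambda}\le\varphi_j\le\frac{r\mu}{\Lambda}(r\gamma)^{j-1}\le1. \tag{10}$$
In particular, $|\varphi|\le2$ on $|z|\le3/4$.

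Let $q(z)=\sum_jq_jz^j$ be the polynomial of Lemma 5. Then $|q-\varphi|\le\epsilon$ on $[-1/2,1/2]$, and $|q-\varphi|\le3\beta e^\nu$ on $|z|\le3/4$. Apply (8) and then Cauchy's estimate on $|z|=1/2$. Apply Cauchy's estimate also to $q$ on $|z|=8\beta$. We obtain
$$|q_j-\varphi_j|\le3\beta\,2^j\epsilon^\omega e^\nu,\qquad|q_j|\le\beta(8\beta)^{-j}e^{8\beta\nu}.$$
Together with (10), this gives, for every odd $j$,
$$\frac1\Lambda\le\beta e^{8\beta\nu}\big(2^{-j}+3(8\beta)^j\epsilon^\omega\big).$$
Let $j$ be the largest odd integer with $(16\beta)^j\le\epsilon^{-\omega}$. It is positive when $C$ is large. The bracket is then at most $4\cdot2^{-j}$, so
$$8\beta\nu\ge\Big(\frac{\omega\log(1/\epsilon)}{\log(16\beta)}-2\Big)\log2-\log(4\beta\Lambda).$$
If $\epsilon\le(2+\Lambda)^{-C}$ with $C$ large, the right side is at least a positive constant times $\log(1/\epsilon)$. $\square$

By Theorem 2(iii), the complexity in Theorem 5 for $\beta=16$ can also be written as $\Theta\big((\alpha/\Delta)\log(1/\epsilon)\big)$.

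## 7 The threshold at $\pi$

The principal logarithm is defined by requiring its eigenvalues to lie in the strip $|\operatorname{Im}z|<\pi$. We show that the problem is easy when its numerical range lies well inside that strip, and that control of the eigenvalues alone is not enough.

Write $\operatorname{Im}Y=(Y-Y^\dagger)/(2i)$. The matrices in the next lemma are the propagators $e^{-iH-\Gamma}$ with Hermitian $H,\Gamma$ and $\|H\|\le\pi-\delta$. The two parts need not commute.

**Lemma 6.** *Let $A=e^Y$ with $\|\operatorname{Im}Y\|\le\pi-\delta$ and $0<\delta\le\pi$. Then $A$ is admissible, $\log A=Y$, and*
$$\gamma(A)\le\mu(A)\le C_0\|A^{-1}\|/\delta,\qquad C_0=2\pi e^{(1+\pi^2)/2}.$$

**Proof.** The eigenvalues of $Y$ lie in its numerical range, which proves the first two claims. Write $A^z=e^{zY}$. For real $y$, the Hermitian part of $iyY$ is $-y\operatorname{Im}Y$, so $\|A^{iy}\|\le e^{(\pi-\delta)|y|}$.

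We use the standard link between imaginary powers and square function estimates (see [18]). The identity
$$\int_0^\infty s^{-1/2+iy}R(s)\,ds=\frac\pi{\cosh\pi y}A^{-1/2+iy}$$
holds for scalars off $(-\infty,0]$, and hence for $A$ by Cauchy's formula. For a unit vector $x$, Plancherel's theorem for the Mellin transform gives
$$\int_0^\infty\|Rx\|^2ds=\frac\pi2\int_{\mathbb R}\frac{\|A^{iy}A^{-1/2}x\|^2}{\cosh^2\pi y}\,dy\le2\pi\|A^{-1/2}\|^2\int_{\mathbb R}e^{-2\delta|y|}dy=\frac{2\pi}\delta\|A^{-1/2}\|^2.$$

The function $e^{(z-1/2)^2}A^{-z}$ is bounded on $0\le\operatorname{Re}z\le1$. Its norm is at most $e^{(1+\pi^2)/4}$ on the left edge and at most $e^{(1+\pi^2)/4}\|A^{-1}\|$ on the right edge. The three-lines theorem gives $\|A^{-1/2}\|^2\le e^{(1+\pi^2)/2}\|A^{-1}\|$.

Applying the same argument to $A^\dagger$ bounds the other integral in $\mu$. Lemma 2 gives $\gamma\le\mu$. $\square$

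**Theorem 6.**

*(i) Let $\Lambda,\kappa\ge1$ and $0<\delta\le\pi$. On the matrices $A=e^Y$ with $\|\operatorname{Im}Y\|\le\pi-\delta$, $\|Y\|\le\Lambda$, $\|A\|\le\alpha$ and $\alpha\|A^{-1}\|\le\kappa$, the problem with $\beta=8$ can be solved using $O(\kappa\delta^{-1}\log(1/\epsilon))$ queries, in every dimension.*

*(ii) For $\alpha=\kappa\ge4$, $\Lambda=4$, $\delta\le1/20$, fixed $\beta$, and $\epsilon$ below a constant depending on $\beta$, this class requires $\Omega(\kappa\delta^{-1}\log(1/\epsilon))$ queries, already for scalars.*

*(iii) Let $\rho>\pi$, $\Lambda=\rho$, $\alpha=2e^\rho$ and $\epsilon\le(\rho-\pi)/(8\rho)$. On the $2n\times2n$ matrices with all eigenvalues equal to $1$ and $\|\log A\|\le\rho$, the problem requires at least*
$$\frac1{\pi\beta\rho^2}\Big(\frac{\rho+\pi}{2\pi}\Big)^n$$
*queries, although all these matrices satisfy $\|A\|,\|A^{-1}\|\le e^\rho$.*

**Proof.** (i) By Lemma 6, (H1) holds with $K=C_0\kappa/\delta$. Apply Theorem 4.

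(ii) This is a version of the known degree bound for the sign function [19]. Use Lemma 5 with $r=2\tan\delta\le1/8$, $B=-1+ir$ and $E=i$. The scalar $-1+ir(1+z)$ belongs to the class for $z\in[-1/2,1/2]$ and for $z=-2$. Put
$$g(z)=q(z)-\tfrac14\big[i\pi+\log(1-ir(1+z))\big].$$
The bracket equals the principal logarithm on $[-1/2,1/2]$ and differs from it by $2\pi i$ at $z=-2$. So $|g|\le\epsilon$ on the interval and $|g(-2)|\ge1$. On $|z|\le3$, the function $g$ is analytic and bounded by $2\beta e^{3T/\ell}$, where $\ell=\kappa/(2r)$. By (8),
$$3T/\ell\ge\omega\log(1/\epsilon)-\log(2\beta),$$
which proves (ii).

(iii) Let $\rho'=(\rho+\pi)/2$, let $S$ be the $n\times n$ upper shift, and put $Y=\rho'S$ and $A=e^Y$. For $w=i\pi/\rho'$ and $v=(1,w,\dots,w^{n-1})^T$, we have $\|(Y-i\pi I)v\|=\rho'(\pi/\rho')^n$ and $\|v\|\ge1$. Since
$$A+I=\int_0^1e^{uY}e^{i\pi(1-u)}du\;(Y-i\pi I),$$
it follows that
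$$\mu\ge\gamma\ge\|(A+I)^{-1}\|\ge\frac{(\rho'/\pi)^n}{\rho e^\rho}.$$

Take $B_0$ and $E_0$ from Theorem 2, and let $r=(\rho-\rho')/\mu$. Since $\mu\ge\|A^{-1}\|\ge1$, we have $r\le\alpha/2$. Both $B_0$ and $B_0+rE_0$ lie in the class, and their logarithms are at distance $(\rho-\pi)/2$.

In (9), these two matrices are encoded by $U(0)$ and $U(\theta)$ with $\theta=\arcsin(2r/\alpha)\le\pi r/\alpha$. These oracles differ by at most $\theta$ in norm, so the two circuits differ by at most $T\theta$. Therefore
$$\beta\rho\,T\theta\ge\frac{\rho-\pi}2-2\epsilon\rho\ge\frac{\rho-\pi}4.$$
This gives $T\ge\alpha\mu/(2\pi\beta\rho)$. Inserting the bound on $\mu$ completes the proof. $\square$

## 8 Conclusion

The solutions of the stacked system of [1], and of its adjoint, measure the sensitivity of the logarithm at $A^\dagger\oplus A$. Bordering that system removes the separate postselection cost. The resulting algorithm applies to every matrix with a principal logarithm, and under the hypotheses of Theorem 5 its query count is optimal up to a constant factor.

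Our lower bounds concern circuits that receive and produce block-encodings. We do not claim that Corollary 1 is optimal for a particular vector $b$, or that the bounds are optimal for sparse entry oracles. The exact complexity also remains open when $\kappa_{\rm res}$ is much larger than $\kappa_{\log}$ and $\epsilon>(2+\Lambda)^{-C}$.
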